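# Testing the Identification of Causal Effects without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Kueck (2022) show that a treatment effect is identified if a suspected instrument is independent of the outcome given the treatment and covariates. Their argument assumes causal faithfulness. We ask whether the idiosyncratic error in the treatment equation can replace that assumption. For logit and probit selection it can. Whatever the outcome equation, the confounding and the invalidity of the instrument, the testable condition implies identification at all but isolated values of the error variance. The selection index only needs an exponential moment, and for the logit model this tail threshold is sharp. We give versions for asymmetric errors and nonbinary treatments. We then determine how much bias a violation of size $\varepsilon$ can hide on a given fraction of error scales. With a bounded index, the answer is $\varepsilon^{1+o(1)}$ under probit selection and $\varepsilon^{\kappa+o(1)}$ under logit selection, where $\kappa<1$ is a ratio of elliptic integrals. These exponents give the optimal rates at which a sample can certify a small bias.

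## 1 Introduction

Data on an outcome $Y$, a treatment $D$ and covariates $X$ cannot reveal whether selection on observables holds. Huber and Kueck (2022), henceforth HK, add a *suspected* instrument $Z$, which predicts the treatment but need not be valid. They show that $Y\perp\!\!\!\perp Z\mid D,X$ implies both instrument validity and unconfoundedness. A direct effect of $Z$ could offset the association created by conditioning on a confounded treatment, so they assume faithfulness, which excludes such cancellations.

The causal graph of HK contains an error $V$ that affects only the treatment and plays no part in their argument. We ask whether this error suffices to rule out cancellation. Let an adversary choose everything in the model except the scale of $V$. At how many scales can a confounded treatment pass the test?

For logit and probit errors, it can pass only at isolated scales (Theorem 1). For asymmetric analytic errors, a generic location and scale suffice. For Gaussian errors with generic mean and covariance, the treatment may be multivalued or continuous (Theorem 2). These statements do not follow from analyticity alone, because a cancellation can persist along an entire parameter family. Theorem 3 exhibits this in five nearby settings, including logit models with a free intercept and logit models whose index has slightly heavier than exponential tails.

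A sample can only show that the violation is small. HK propose to justify effect estimation by showing that the violation lies below a threshold, but do not relate the threshold to the bias. We find the exact exponent in this relation (Theorem 4) and the optimal sampling rate (Theorem 5).

The testable condition also appears in de Luna and Johansson (2014) and Black et al. (2015), who assume a valid instrument, and in Entner et al. (2013) and Apfel et al. (2024), who assume faithfulness. Faithfulness is usually defended as typical. Spirtes et al. (2000) and Meek (1995) prove this for linear Gaussian and discrete networks. Boeken et al. (2026) prove it for nonparametric networks in a topological sense, and for exponential families. These results perturb all mechanisms, and they need not carry over to a submodel. Our results concern one inference rather than all conditional independences, but they leave the potential outcomes and the instrument untouched. They therefore hold within any submodel that leaves the error scale free. They also cover cancellations in means, which faithfulness of independence relations does not address.

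Under faithfulness alone, uniformly consistent inference is impossible (Robins et al., 2003). Strong faithfulness (Zhang and Spirtes, 2003) assumes near-cancellations away, and can fail on a large set (Uhler et al., 2013). Silva and Evans (2016) and Bucur et al. (2017) allow near-cancellations through relaxation parameters or priors, in discrete and linear models respectively. We average over one scalar and take the worst case over everything else. We know of no earlier sharp rate of this kind.

Several ideas are borrowed. Perturbing a worst-case instance is the idea of smoothed analysis (Spielman and Teng, 2004). Our symmetry argument is related to the classical weak transitivity of binary variables. Breunig (2026) uses that property, and the multiplicative form of selection without collider bias, when the latent heterogeneity is independent of the observed shifter. He also gives counterexamples with exponential costs and with three treatments, of which Theorem 3(a) and (d) are variants. The role of harmonic measure in analytic continuation is classical; see Trefethen (2020).

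Section 2 treats binary treatments and Section 3 nonbinary ones. Section 4 shows where the result fails, and Section 5 relates violations to bias. Section 6 concludes. All proofs are in Appendix A.

## 2 Assumptions and testable implication

Let $D$ be binary and $Y=Y(D)$. The variables $X$ and $Z$ take values in arbitrary standard Borel spaces. The real-valued potential outcome $Y(d)$ is evaluated at the factual $Z$, so it includes any direct effect of the instrument. A *model* is a joint distribution of $(X,Z,G,Y(0),Y(1))$, where $G$ is an unobserved real selection index. The dependence between these variables is unrestricted.

**Assumption 1 (Idiosyncratic error).** For some $c\in\mathbb R$ and $\lambda>0$,
$$D=I\{V\le c+\lambda G\},\qquad V\perp\!\!\!\perp (X,Z,G,Y(0),Y(1)).$$
The distribution function $F$ of $V$ extends to a bounded holomorphic function on $\{t:|\operatorname{Im}t|<\eta(1+|\operatorname{Re}t|)\}$ for some $\eta>0$.

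The parameter $\lambda$ is the inverse of the error scale. Changing $(c,\lambda)$ changes who is treated, but not the treatment effect. The simulation designs of HK have this form, with $c=0$ and normal $F$.

**Assumption 2 (Moments).** $E[Y(d)^2]<\infty$, and $E[e^{a|G|}\mid X,Z]<\infty$ almost surely for some $a>0$.

At a single parameter value these assumptions cost little. Take any treatment with latent propensity $p=\Pr(D=1\mid X,Z,Y(0),Y(1))\in(0,1)$. It has a logit representation with $c=0$, $\lambda=1$ and $G=\log(p/(1-p))$. The condition on $G$ is then the weak overlap requirement that $p(1-p)$ have a finite conditional moment of some negative order.

**Assumption 3 (Symmetry).** $F(-t)=1-F(t)$, and $F^{(k)}(0)\neq0$ for all odd $k$.

The logistic, normal and Student $t$ distributions satisfy the conditions on $F$ in Assumptions 1 and 3.

To treat means and distributions together, let $\mathcal H$ consist either of the identity alone or of the indicators of $(-\infty,r]$ for rational $r$. The testable implication is
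$$E[h(Y)\mid D=d,Z,X]=E[h(Y)\mid D=d,X]\quad\text{for all }d\text{ and }h\in\mathcal H. \tag{2.1}$$
The identifying condition is
$$E[h(Y)\mid D=d,Z,X]=E[h(Y(d))\mid Z,X]=E[h(Y(d))\mid X]\quad\text{for all }d\text{ and }h\in\mathcal H. \tag{2.2}$$
For indicators, (2.2) says that $Y(d)\perp\!\!\!\perp(D,Z)\mid X$, which gives both instrument validity and selection on observables. For the identity it gives their mean versions. Clearly (2.2) implies (2.1).

We call $Z$ *relevant* if, for each $d$ and almost every $x$, the probability $\Pr(D=d\mid Z,X=x)$ varies with $Z$. A parameter value is *deceptive* for a model if, at that value, $Z$ is relevant and (2.1) holds, but (2.2) fails.

**Theorem 1.** *Fix any model, and let Assumptions 1 and 2 hold.*

*(a) If $c=0$ and Assumption 3 holds, the deceptive values of $\lambda$ have no accumulation point in $(0,\infty)$.*

*(b) Without Assumption 3, the deceptive pairs $(c,\lambda)$ lie in a closed Lebesgue null subset of $\mathbb R\times(0,\infty)$.*

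Under (a), the inference from (2.1) to (2.2) is thus correct with probability one under any prior for which $\lambda$ has no atoms given the model. The model may be chosen adversarially, as long as it is not tuned to the exact value of $\lambda$. Exceptions do occur: every finite set of positive numbers is the deceptive set of some logit model with a bounded index (Appendix A.5).

The reason for (a) is that (2.1), if it holds at enough scales, continues to $\lambda\le0$. At $\lambda=0$ the treatment is a coin toss, and the condition says that the instrument is valid. At $-\lambda$ the treated and untreated groups exchange roles, so the condition now concerns $Y(1)$ among the *untreated*. Together with relevance, the three statements at $\lambda$, $0$ and $-\lambda$ force unconfoundedness.

## 3 Nonbinary treatments

**Assumption 4 (Gaussian error).** $G\in\mathbb R^m$, and $V\sim N(c,\Sigma)$ is independent of $(X,Z,G,Y(\cdot))$, with $\Sigma$ positive definite. Each $Y(d)$ is integrable. One of the following holds:

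- $D=\psi(G+V)$, where $\psi$ takes finitely many values, each on a set of positive Lebesgue measure.
- $D=G+V$, and $Y(\cdot)$ is jointly measurable.

The first case includes ordered and multinomial probit. In the second, "for all $d$" means almost all $d$, and relevance refers to the conditional density of $D$.

**Theorem 2.** *For any model satisfying Assumption 4, the deceptive pairs $(c,\Sigma)$ lie in a closed Lebesgue null subset of the parameter space.*

No tail condition on $G$ is needed here.

## 4 Cancellations that persist

**Theorem 3.** *In each of the following settings there is a model without covariates, with a valid binary instrument and binary outcomes, for which every value of the free parameter is deceptive.*

*(a) Laplace errors, $c=0$, and $\lambda$ free.*

*(b) Logistic errors, $c=-\log2$, and $\lambda$ free.*

*(c) Logistic errors, $\lambda=1$, and $c$ free.*

*(d) Multinomial logit with three treatments, $\Pr(D=d\mid G)\propto e^{\lambda G_d}$, and $\lambda$ free.*

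*(e) Logistic errors, $c=0$, $\lambda$ free, and $E[\exp(|G|^\gamma)]<\infty$, for any given $\gamma\in(0,1)$.*

Parts (a), (b) and (d) show that Theorem 1(a) cannot dispense with analyticity, symmetry or a binary treatment. By (c), a generic intercept cannot replace a generic scale. By (e), the tail exponent $\gamma=1$ is the exact threshold in the logit model.

## 5 Testing identification

### 5.1 The bias hidden by a small violation

Let $F$ be standard logistic or standard normal, $c=0$ and $\lambda\in(0,1]$. Fix $M>0$ and $\alpha\in(0,1)$.

**Assumption 5 (Bounded model).** $Z$ is binary with $0<\Pr(Z=1\mid X)<1$, $Y(d)\in[0,1]$, and $|G|\le M$.

As in HK, let $\mu(z,d,x)=E[Y\mid Z=z,D=d,X=x]$, and measure the violation by
$$\theta(\lambda)=E\big[(\mu(1,D,X)-\mu(0,D,X))^2\big].$$
Let $s(X)=\Pr(D=1\mid Z=1,X)-\Pr(D=1\mid Z=0,X)$ be the first stage. We measure the bias by
$$\beta(\lambda)=E\Big|\,s(X)\big(E[Y\mid D=1,X]-E[Y\mid D=0,X]-E[Y(1)-Y(0)\mid X]\big)\Big|.$$
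If $|s(X)|\ge s_0$, covariate adjustment misses the average treatment effect by at most $\beta/s_0$. Define
$$\Psi(\varepsilon)=\sup\Big\{\beta_0:\ \operatorname{Leb}\{\lambda\in(0,1]:\theta(\lambda)\le\varepsilon^2,\ \beta(\lambda)\ge\beta_0\}>\alpha\text{ in some bounded model}\Big\}.$$
This is the smallest bound on $\beta$ that can be inferred from $\theta\le\varepsilon^2$, if in every model the inference may fail for at most a fraction $\alpha$ of the values of $\lambda$.

For probit errors, put $\kappa=1$. For logit errors, put
$$\kappa=\frac{L(e^{-2w_1})}{L(1)},\qquad L(x)=\int_0^x\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}},\qquad k=e^{w_1-w_2}, \tag{5.1}$$
where $w_1=\operatorname{arsinh}((1-\alpha)M/\pi)$ and $w_2=\operatorname{arsinh}(M/\pi)$.

**Theorem 4.** *As $\varepsilon\to0$, $\Psi(\varepsilon)=\varepsilon^{\kappa+o(1)}$. The lower bound is attained without covariates, with a valid instrument, and with a first stage bounded away from zero on the scales concerned.*

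The upper bound does not depend on the dimension or the distribution of $X$. For logit errors and $\alpha=0.1$, formula (5.1) gives $\kappa\approx0.23$ when $M=1$ and $\kappa\approx0.14$ when $M=2$. In the latter case all latent propensities lie between about $0.12$ and $0.88$, so the small exponent arises even under good overlap.

### 5.2 Certification from a sample

Restrict the bounded models to those with $X$ in a fixed finite set and $\Pr(X=x,Z=z)\ge p_0>0$. A *rule* uses $n$ independent observations to decide whether to certify the adjusted estimate. It is *consistent* if it certifies with probability tending to one, uniformly over the models and scales at which (2.2) holds for means. It *guarantees* the sequence $\beta_n$ if
$$\limsup_{n\to\infty}\ \sup_{\text{models}}\int_0^1\Pr\nolimits_\lambda(\text{certify})\,I\{\beta(\lambda)>\beta_n\}\,d\lambda\le\alpha .$$

**Theorem 5.** *Let $\hat\mu$ denote the cell means. The rule that certifies when*
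$$\max_{d,x}|\hat\mu(1,d,x)-\hat\mu(0,d,x)|\le n^{-1/2}\log n$$
*is consistent and guarantees a sequence $\beta_n=n^{-\kappa/2+o(1)}$. For $\kappa'>\kappa$, no consistent rule guarantees $n^{-\kappa'/2}$.*

The rule does not use $F$, $M$ or $\alpha$. It is nearly root-$n$ accurate under probit selection. Under logit selection with $M=2$ and $\alpha=0.1$, the best possible rate is about $n^{-0.07}$.

## 6 Conclusion

In logit and probit selection models, the testable condition of HK implies identification without faithfulness, provided that the error scale avoids a discrete set. Some genericity therefore remains, and the result gives no protection if the rest of the model adjusts to that scale. Approximate compliance with the condition is much weaker evidence than exact compliance. Even with a valid and strong instrument, a logit model can hide a bias of much larger order than the violation.

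## Appendix A: Proofs of Results

### A.1 A reduction

Fix $d$, $h$ and $x$. Using regular conditional distributions, define
$$A_z=E[h(Y(d))I\{D=d\}\mid x,z],\qquad B_z=\Pr(D=d\mid x,z),\qquad e_z=E[h(Y(d))\mid x,z].$$
Here $A_z$ and $B_z$ are functions of the error parameters, while $e_z$ is not. For $D=G+V$, replace the indicator of $D=d$ by the density of $V$ at $d-G$. In all cases $B_z>0$; under Assumption 1 this holds because an analytic distribution function satisfies $0<F<1$.

Let $Z'$ be an independent copy of $Z$ given $X$, and put
$$W=A_zB_{z'}-A_{z'}B_z.$$
Since $E[h(Y)\mid D=d,z,x]=A_z/B_z$, condition (2.1) holds exactly when $W=0$ for almost every tuple $(h,d,x,z,z')$.

**Lemma 1.** *Suppose that, for almost every tuple, $W$ is real analytic in the parameters and $W\equiv0$ implies*
$$e_z=e_{z'},\quad\text{and either }B_z\equiv B_{z'}\text{ or }A_z\equiv e_zB_z. \tag{A.1}$$
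*Then the deceptive parameters lie in the zero set of a nonzero real analytic function.*

*Proof.* Suppose first that $W\not\equiv0$ on a non-null set of tuples. Take a countable dense subset of the parameters satisfying (2.1). Some tuple has $W\not\equiv0$ and $W=0$ on this subset. By continuity, this $W$ vanishes wherever (2.1) holds.

Otherwise (A.1) holds for almost every tuple. Fix a parameter at which $Z$ is relevant. For almost every $(h,d,x)$, neither $A_z/B_z$ nor $e_z$ depends on $z$. A non-null set of pairs has $B_z\ne B_{z'}$, so by (A.1) the two constants coincide. This is (2.2), so no parameter is deceptive. ∎

Below, $P_z$ is the distribution of $G$ given $(x,z)$, and $\rho_z$ is the signed measure $\rho_z(\cdot)=E[h(Y(d))I\{G\in\cdot\}\mid x,z]$.

### A.2 Proof of Theorem 1

We verify the hypotheses of Lemma 1 for $d=1$. The case $d=0$ follows by changing the signs of $V$, $c$ and $G$. We have
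$$A_z=\int F(c+\lambda g)\,d\rho_z(g),\qquad B_z=\int F(c+\lambda g)\,dP_z(g).$$
Every real $(c,\lambda)$ with $\lambda>0$ has a complex neighborhood on which $c+\lambda g$ stays in the region of Assumption 1 for all real $g$. Hence $A_z$ and $B_z$ are real analytic.

By Cauchy's estimates, every derivative of $F$ is bounded on $\mathbb R$. By Cauchy–Schwarz, $|\rho_z|$ has an exponential moment. So $A_z$ and $B_z$ are infinitely differentiable in $\lambda\in\mathbb R$, with
$$\partial_\lambda^kA_z(c,0)=F^{(k)}(c)\int g^k\,d\rho_z,$$
and likewise for $B_z$.

Suppose $W\equiv0$ for $\lambda>0$. Then all $\lambda$-derivatives of $W$ vanish at $\lambda=0$. At order zero, $F(c)^2(e_z-e_{z'})=0$, so $e_z=e_{z'}$. Subtracting this constant from $h$ leaves $W$ unchanged, so we may assume $e_z=e_{z'}=0$.

*Part (a).* By symmetry, the formal Taylor series of $A_z$ and $B_z$ at zero have the form $a_z$ and $\frac12+b_z$, with $a_z$ and $b_z$ odd series. Thus
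$$a_z(\tfrac12+b_{z'})=a_{z'}(\tfrac12+b_z).$$
The odd part gives $a_z=a_{z'}$. The even part then gives $a_z(b_{z'}-b_z)=0$. Formal power series have no zero divisors, so $a_z=0$ or $b_z=b_{z'}$.

By Assumption 3, all odd moments of $\rho_z$ vanish in the first case, and all odd moments of $P_z-P_{z'}$ vanish in the second. A signed measure with an exponential moment is determined by its moments, so the measure in question is symmetric. It also has total mass zero, so it integrates $F(\lambda g)$ to zero for every $\lambda$. This proves (A.1).

*Part (b).* Suppose that the $n$th moments of $\rho_z$ and $\rho_{z'}$ differ for some $n\ge1$. By Leibniz's rule, the identity $\partial^n_\lambda W(c,0)=0$ can be written as
$$F(c)F^{(n)}(c)=\sum_{j=1}^{n-1}k_jF^{(j)}(c)F^{(n-j)}(c)\quad\text{for all }c\in\mathbb R, \tag{A.2}$$
with constants $k_j$. Let $T=1-F$, and let $\|\cdot\|$ be the supremum norm on $[u,\infty)$. The Landau–Kolmogorov inequality on a half-line (Kwong and Zettl, 1992) states that
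$$\|T^{(j)}\|\le C_n\|T\|^{1-j/n}\|T^{(n)}\|^{j/n}.$$
For $u$ with $F(u)\ge\frac12$, (A.2) therefore yields $\|T^{(n)}\|\le C\|T\|\,\|T^{(n)}\|$, with $C$ independent of $u$. Since $\|T\|\to0$ as $u\to\infty$, we get $T^{(n)}=0$ on a half-line. There $T$ is a polynomial tending to zero, so $T=0$. This contradicts $F<1$.

All moments thus agree, so $\rho_z=\rho_{z'}$ and $A_z\equiv A_{z'}$. Then $A_z(B_{z'}-B_z)\equiv0$, and by analyticity one factor vanishes identically. This proves (A.1). ∎

### A.3 Proof of Theorem 2

We have $A_z=\int f_\Sigma(c+g)\,d\rho_z$ and $B_z=\int f_\Sigma(c+g)\,dP_z$. Here $f_\Sigma>0$ is the convolution of the $N(0,\Sigma)$ density with the indicator of $\psi^{-1}(d)$, or with the point mass at $d$. For complex $(c,\Sigma)$ near a real parameter, $f_\Sigma(c+g)$ is holomorphic and bounded uniformly in $g$. So $A_z$ and $B_z$ are real analytic.

We use the following fact.

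($*$) *If $\rho$ is a finite signed measure and $\int f_\Sigma(c+g)\,d\rho(g)=0$ for all $c$, then $\rho(\mathbb R^m)=0$.*

Indeed, suppose not, and let $\check\rho$ be the reflection of $\rho$. Its Fourier transform has no zero near the origin. By Wiener's lemma, a Fejér kernel $K\ge0$ with sufficiently small spectrum equals $\check\rho*u$ for some $u\in L^1$. Then $f_\Sigma*K=0$, contradicting $f_\Sigma>0$.

Suppose $W\equiv0$, and let $R=A_z/B_z=A_{z'}/B_{z'}$. For $v\in\mathbb R^m$, let $\partial_v$ be the derivative in $c$ along $v$. Let $\mathcal L_v$ be the derivative in $\Sigma$ along $vv^\top$, minus $\frac12\partial_v^2$. The heat equation gives $\mathcal L_vA_z=\mathcal L_vB_z=0$. Substituting $A_z=RB_z$ gives
$$\mathcal L_vR=\partial_vR\cdot\partial_v\log B_z.$$
The same holds for $z'$, so
$$\partial_vR\cdot\partial_v\log(B_z/B_{z'})=0\quad\text{for all }(c,\Sigma,v).$$
By analyticity, one factor vanishes identically.

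If it is the first, $R$ does not depend on $c$. Applying ($*$) to $\rho_z-RP_z$ and to $\rho_{z'}-RP_{z'}$ gives $R=e_z=e_{z'}$.

If it is the second, $B_z=rB_{z'}$ with $r$ independent of $c$. Applying ($*$) to $P_z-rP_{z'}$ gives $r=1$. Then $A_z\equiv A_{z'}$, and ($*$) gives $e_z=e_{z'}$.

In both cases (A.1) holds, and Lemma 1 applies. ∎

### A.4 Proof of Theorem 3

For (a)–(d), let $Z$ and $U$ be independent fair coins, let $Y(1)=U$, and set the other potential outcomes to zero. It suffices to make $\Pr(D=1\mid Z,U)$ a product of a nonconstant function of $Z$ and a nonconstant function of $U$. Then $U$ is independent of $Z$ among the treated, but is not independent of the treatment.

(a) Take $G=-Z-U$, so that $F(\lambda G)=\frac12e^{-\lambda Z}e^{-\lambda U}$.

(b) Let $x=e^\lambda$ and $Q=(x+2)(2x+1)$. The index values $1,-1,0$ give the treatment probabilities $x/(x+2)$, $1/(2x+1)$ and $1/3$. These form a basis of the polynomials of degree at most two divided by $Q$. The weights $(\frac18,\frac18,\frac34)$ give $3(x+1)^2/(4Q)$. For small $\delta>0$, the function
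$$\frac{3}{4Q}\big(x+1+\delta Z(x-1)\big)\big(x+1+\delta U(x-1)\big)$$
therefore also has positive weights. Setting $x=1$ shows that they sum to one. Use them as the distribution of $G$ given $(Z,U)$.

(c) Let $x=e^c$, and choose $1<a_0<a_1<2<b_0<b_1<3$. By partial fractions,
$$\frac{x(x+a_Z)(x+b_U)}{(x+1)(x+2)(x+3)}=\sum_{j=1}^3p_j\frac{x}{x+j}.$$
The $p_j$ are positive because the roots interlace, and letting $x\to\infty$ shows that they sum to one. Let $G=-\log j$ with probability $p_j$ given $(Z,U)$.

(d) Take $G=(U,1-U,Z)$. Then $\Pr(D=1\mid Z,U)=e^{\lambda U}/(1+e^\lambda+e^{\lambda Z})$, and all three treatment probabilities vary with $Z$.

Part (e) needs two lemmas. In both, $F$ is logistic. For $m\in L^1(0,\infty)$, write
$$\mathcal Tm(\lambda)=\int_0^\infty\big(F(\lambda g)-\tfrac12\big)m(g)\,dg.$$

**Lemma 2.** *Let $a_0=\mathcal Tm_0$, $a_1=\mathcal Tm_1$ and $b=\mathcal Tm_b$, where $\|m_b\|_1+2\|m_0\|_1+2\|m_1\|_1\le1$. There is a model with a fair coin $Z$, with $Y(0)=0$, and with $Y(1)$ a fair coin independent of $Z$, such that for $c=0$ and all $\lambda>0$,*
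$$\Pr(D=1\mid Z=z)=\tfrac12+zb(\lambda),\qquad E[(Y(1)-\tfrac12)D\mid Z=z]=a_z(\lambda).$$
*Apart from an atom at zero, $|G|$ has density $\ell=|m_b|+2|m_0|+2|m_1|$.*

*Proof.* Extend $m_0,m_1,m_b$ to odd functions and $\ell$ to an even function. Given $Z=z$, give $G$ the density $f_z=(\ell+zm_b)/2\ge|m_z|$, and put the remaining mass at zero. Let $\Pr(Y(1)=1\mid G=g,Z=z)=\frac12+m_z(g)/(2f_z(g))$, with value $\frac12$ at the atom. The claims follow by integration. ∎

**Lemma 3.** *Let $a$ be holomorphic on $\operatorname{Re}\lambda>0$, bounded and continuous on $\operatorname{Re}\lambda\ge0$, and real on $(0,\infty)$. Let $r(t)=t^{-1}\operatorname{Re}a(i\pi/t)$. Suppose that $r$ is locally absolutely continuous on $(0,\infty)$ and that $tr(t)$ and $tr'(t)$ are integrable. Then $a=\mathcal Tm$ on $(0,\infty)$, where*
$$|m(g)|\le\sum_{j\ge1}|r(jg)|,\qquad\|m\|_1\le C\int_0^\infty t|r'(t)|\,dt$$
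*for an absolute constant $C$.*

*Proof.* Let $q(x)=2x/(x^2+\pi^2)$. The Poisson formula for the half-plane gives $a(\lambda)=\int_0^\infty q(\lambda t)r(t)\,dt$. The partial fraction expansion of $\tanh$, followed by Möbius inversion, gives
$$F(x)-\tfrac12=\sum_{j\text{ odd}}\frac{q(x/j)}j,\qquad q(x)=\sum_{j\text{ odd}}\frac{\operatorname{mob}(j)}{j}\big(F(x/j)-\tfrac12\big),$$
where $\operatorname{mob}$ is the Möbius function. The terms are $O(x/j^2)$, so Fubini's theorem gives $a=\mathcal Tm$ with
$$m(g)=\sum_{j\text{ odd}}\operatorname{mob}(j)\,r(jg)=-\int_0^\infty S(t/g)\,r'(t)\,dt,\qquad S(x)=\sum_{j\le x,\ j\text{ odd}}\operatorname{mob}(j).$$
Hence $\|m\|_1\le\int_1^\infty|S(x)|x^{-2}dx\cdot\int_0^\infty t|r'(t)|\,dt$.

Let $S_0(x)=\sum_{j\le x}\operatorname{mob}(j)$, so that $S(x)=\sum_{i\ge0}S_0(x/2^i)$. The prime number theorem gives $S_0(x)=O(xe^{-c_1\sqrt{\log x}})$ for some $c_1>0$ (Montgomery and Vaughan, 2007, Section 6.2). So the first integral is finite. ∎

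(e) Choose $\gamma<\gamma'<1$ and $a(\lambda)=\exp(-\lambda^{\gamma'}-\lambda^{-\gamma'})$. For $y>0$,
$$|a(iy)|=\exp\big(-\cos(\pi\gamma'/2)(y^{\gamma'}+y^{-\gamma'})\big).$$
Lemma 3 applies to $a$ and to $a^2$. The resulting densities are $O(\exp(-c_2g^{\gamma'}))$ as $g\to\infty$, for some $c_2>0$.

Apply Lemma 2 with $a_0=b=\delta a$ and $a_1=a_0(1+2b)$, for small $\delta>0$. Then $E[\exp(|G|^\gamma)]<\infty$. For every $\lambda>0$ the first stage is $\delta a(\lambda)>0$, and
$$E[Y\mid D=1,Z=z]=\tfrac12+2\delta a(\lambda)\quad\text{for both }z.$$
Since $E[Y(1)]=\frac12$, every $\lambda$ is deceptive. ∎

### A.5 Proof of Theorem 4

**Step 1: A reflection identity.** Fix $x$, take $d=1$ and $h$ the identity, and write $\Delta=\mu(1,1,x)-\mu(0,1,x)$. Then $W=A_1B_0-A_0B_1=B_0B_1\Delta$. The symmetry of $F$ gives
$$A_z(-\lambda)=e_z-A_z(\lambda),\qquad B_z(-\lambda)=1-B_z(\lambda),\qquad W(0)=(e_1-e_0)/4.$$
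Expanding $W(-\lambda)$ yields
$$(B_1-B_0)\big(e_0-\mu(0,1,x)\big)=W(-\lambda)-4(1-B_0)W(0)+B_1(1-B_0)\Delta .$$
Moreover, $|E[Y\mid D=1,x]-\mu(0,1,x)|\le|\Delta|$ and $|E[Y(1)\mid x]-e_0|\le4|W(0)|$. Therefore
$$|s(x)|\,\big|E[Y\mid D=1,x]-E[Y(1)\mid x]\big|\le|W(-\lambda)|+8|W(0)|+2|\Delta|. \tag{A.3}$$
Since $\Pr(D=1\mid X)\ge F(-M)$, we also have
$$E|W(\lambda)|\le E|\Delta|\le(\theta(\lambda)/F(-M))^{1/2}. \tag{A.4}$$
The same bounds hold for $d=0$.

**Step 2: Conformal coordinates.** Let $\mathbb S=\{w:|\operatorname{Im}w|<\pi/2\}$.

- For logit errors, take $w(\lambda)=\tau^{-1}\operatorname{arsinh}(M\lambda/\pi)$ with $0<\tau<1$.
- For probit errors, take $w(\lambda)=\tau\lambda$ with $\tau>0$.

In both cases $F(\lambda g)$ is holomorphic and uniformly bounded for $\lambda\in w^{-1}(\mathbb S)$ and $|g|\le M$. For the logit, $\lambda g$ stays between two branches of a hyperbola, at positive distance from the poles of $F$. For the probit, $\lambda g$ stays in a horizontal strip. On the real line, $w$ is odd and increasing, and it is concave on $[0,\infty)$.

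Write $w_1=w(1-\alpha)$, $w_2=w(1)$ and $J=[w_1,w_2]$. Let $\omega$ be the harmonic measure of $J$ in $\mathbb S\setminus J$, extended by $1$ on $J$. It is the Green potential of a finite measure $\nu$ on $J$. At real points,
$$\omega(x)=\int\Gamma(x,y)\,d\nu(y),\qquad\Gamma(x,y)=-\log\tanh(|x-y|/2).$$

The map $\xi=e^{2w}$ sends the upper half of $\mathbb S$ to the upper half-plane. The Schwarz–Christoffel integral $\int_0^\xi[t(e^{2w_1}-t)(e^{2w_2}-t)]^{-1/2}dt$ sends that to a rectangle, on which $\omega$ is proportional to the real part. Substituting $t=e^{2w_1}u^2$ shows that $\kappa_\tau:=\omega(-w_1)$ is given by (5.1) with the present $w_1,w_2$.

For the logit, $\kappa_\tau\to\kappa$ as $\tau\to1$. For the probit, let $\tau\to0$. Then $L(1)\to\infty$, while
$$L(1)-L(e^{-2w_1})\le(1-k^2)^{-1/2}\arccos(e^{-2w_1})=O(1).$$
So $\kappa_\tau\to1$.

**Step 3: Propagation of smallness.** Let $\Lambda\subset(0,1]$ be compact with measure at least $\alpha$, and let $\lambda_0=\min\Lambda$. Let $H$ be holomorphic on $\mathbb S$, with $|H|\le1$, and suppose $|H|\le\varepsilon<1$ on $w(\Lambda)$. We claim that
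$$|H(x)|\le\varepsilon^{\kappa_\tau}\quad\text{for }x\in[-w(\lambda_0),0]. \tag{A.5}$$

The proof is a rearrangement in the style of Beurling. For $t\in[1-\alpha,1]$, let $\sigma(t)$ be the largest $\lambda\in\Lambda$ with $\operatorname{Leb}(\Lambda\cap[\lambda,1])\ge1-t$. Equality holds at $\sigma(t)$. Hence $\sigma(t)\le t$, and $\sigma(t')-\sigma(t)\ge t'-t$ for $t'>t$. By concavity, the map $\phi=w\circ\sigma\circ w^{-1}$ from $J$ to $w(\Lambda)$ satisfies $0<\phi(y)\le y$ and does not decrease distances.

Let $P$ be the Green potential of the image of $\nu$ under $\phi$. Since $\Gamma$ decreases with distance, $P(\phi(y))\le\omega(y)=1$ on $J$. By lower semicontinuity, $P\le1$ on the support of the image measure. That support lies in $w(\Lambda)$, so there $-\log|H|\ge\log(1/\varepsilon)P$.

The Maria–Frostman domination principle states that a nonnegative superharmonic function which dominates a finite Green potential on the support of its measure dominates it everywhere (Armitage and Gardiner, 2001, Chapter 5). So $-\log|H|\ge\log(1/\varepsilon)P$ on $\mathbb S$.

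Finally, $\lambda_0\le1-\alpha$. For $x$ as in (A.5) and $y\in J$, we thus have $|x-\phi(y)|\le w_1+y$. Hence $P(x)\ge\omega(-w_1)=\kappa_\tau$, which proves (A.5).

**Step 4: Upper bound.** Suppose that $\{\theta\le\varepsilon^2,\ \beta\ge\beta_0\}$ has measure greater than $\alpha$, and choose $\Lambda$ inside it. For any function $\zeta$ with $|\zeta|\le1$, the map $\lambda\mapsto E[\zeta(X)W(\lambda)]$ is holomorphic on $w^{-1}(\mathbb S)$. It is bounded there by a constant depending only on $\tau$ and $M$. By (A.4) it is $O(\varepsilon)$ on $\Lambda$.

Applying (A.5) and maximizing over $\zeta$ shows that $E|W(-\lambda_0)|$ and $E|W(0)|$ are $O(\varepsilon^{\kappa_\tau})$, uniformly over models. Then (A.3), for both values of $d$, gives
$$\beta_0\le\beta(\lambda_0)\le C\varepsilon^{\kappa_\tau}.$$
Letting $\kappa_\tau\to\kappa$ gives $\Psi(\varepsilon)\le\varepsilon^{\kappa-o(1)}$.

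**Step 5: Lower bound for the probit.** Let $Z$ and $U$ be independent fair coins. Take $G=M(Z+U)/2$, $Y(0)=0$, and $Y(1)$ Bernoulli with mean $\frac12+\varepsilon U$. Then $\theta\le\varepsilon^2$. For fixed $\alpha'\in(\alpha,1)$, both the first stage and $\beta/\varepsilon$ are bounded away from zero on $[1-\alpha',1]$.

**Step 6: Lower bound for the logit.** Fix $\alpha'\in(\alpha,1)$. Define $w$, $J$ and $\nu$ as in Step 2, with $\tau=1$ and with $\alpha'$ in place of $\alpha$. Let $\kappa(\alpha')<1$ be the corresponding value of (5.1), and let $|\nu|$ be the mass of $\nu$.

For each $N$, choose $y_1,\dots,y_N\in J$ so that their empirical distributions converge weakly to $\nu/|\nu|$. Put
$$\Pi_N(\lambda)=\prod_{j=1}^N\tanh\frac{w(\lambda)-y_j}2 .$$
For real $\lambda$, $-\log|\Pi_N(\lambda)|=\sum_j\Gamma(w(\lambda),y_j)$. Uniformly over $\lambda\in[1-\alpha',1]$,
$$|\Pi_N(\lambda)|\le e^{-N(1-o(1))/|\nu|},\qquad|\Pi_N(-\lambda)|\ge e^{-N(\kappa(\alpha')+o(1))/|\nu|}. \tag{A.6}$$
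For the first bound, truncate $\Gamma$ at a level $K$. The truncated averages converge uniformly on $J$, and by Dini's theorem their limits increase uniformly to $1/|\nu|$ as $K\to\infty$. For the second, $|\Pi_N(-\lambda)|$ is smallest at $\lambda=1-\alpha'$, where weak convergence applies directly.

In the variable $u=\tanh(w(\lambda)/2)$, which is odd in $\lambda$, the function $\Pi_N$ is a Blaschke product of degree $N$ on the unit disc. Let $\Pi_N^{+}$ and $\Pi_N^{-}$ be its even and odd parts. With $\chi=u(1-u^2)$ and a small constant $\delta>0$, define
$$b=\delta\chi,\qquad a_0=-\frac\delta N\chi\,\Pi_N^{+},\qquad a_1=a_0+\frac{2\delta}N\,b\chi\,\Pi_N^{-}.$$
These are odd rational functions of $u$ with real coefficients and no poles in the closed disc. We check Lemma 3 for each of them, denoted by $a$, at $\lambda=i\pi/t$.

- If $t\ge M$, then $u$ is purely imaginary, so $r(t)=0$.
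- If $t<M$, then $u=e^{i\varphi}$ with $t=M\sin\varphi$. So $|\chi|=2t/M$ and $|a|\le C\delta t/M$.
- A Blaschke product of degree $N$ has total variation $2\pi N$ on the circle. So $a$ has total variation at most $C\delta$ there.

It follows that $\int t|r'(t)|\,dt\le C'\delta$, uniformly in $N$. For small $\delta$, Lemmas 3 and 2 give a model with $|G|\le M$ and a valid instrument. In this model,
$$W=\tfrac12a_1-a_0(\tfrac12+b)=\frac\delta N\,b\chi\,\Pi_N .$$
Hence $\theta^{1/2}\le|\Delta|\le|\Pi_N(\lambda)|$. The bias of the adjusted estimand differs by at most $|\Delta|$ from
$$2a_0=-\frac\delta N\chi\big(\Pi_N(\lambda)+\Pi_N(-\lambda)\big).$$
On $[1-\alpha',1]$, the function $\chi$ and the first stage $b$ are bounded away from zero.

By (A.6), a choice $N=(1+o(1))|\nu|\log(1/\varepsilon)$ gives $|\Delta|\le\varepsilon$ and $\beta\ge\varepsilon^{\kappa(\alpha')+o(1)}$ throughout $[1-\alpha',1]$. Letting $\alpha'\downarrow\alpha$ completes the proof. ∎

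The construction of the model in Step 6 works for any positive $y_j$. Condition (2.1) then holds exactly at the points $\lambda_j=w^{-1}(y_j)$, and the bias is nonzero there because $\Pi_N(-\lambda_j)\ne0$. This proves the remark after Theorem 1.

### A.6 Proof of Theorem 5

Let $\varepsilon_n=n^{-1/2}\log n$. Every cell $(z,d,x)$ has probability at least $p_0F(-M)$. By Hoeffding's inequality, all estimated contrasts are within $\varepsilon_n$ of the true ones with probability tending to one, uniformly over models and scales. On this event the rule certifies if (2.2) holds, and does not certify if $\theta>4\varepsilon_n^2$. It is therefore consistent and guarantees $\Psi(2\varepsilon_n)=n^{-\kappa/2+o(1)}$.

For the converse, fix $\kappa'>\kappa$. Use the model of Step 5 or Step 6 with $\varepsilon=n^{-1/2}/\log n$, and add an independent uniform $X$. For $\alpha'>\alpha$ close to $\alpha$ and large $n$, we have $\beta>n^{-\kappa'/2}$ throughout $[1-\alpha',1]$.

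For each such $\lambda$, form a second model by replacing $Y(1)$ with an independent Bernoulli variable of mean $E[Y\mid D=1,Z=0]$. It satisfies (2.2). The two observed distributions differ only in the Bernoulli mean of $Y$ given $D=Z=1$. These means differ by at most $\varepsilon$ and lie in $[\frac14,\frac34]$ for large $n$. The Kullback–Leibler divergence between the two samples is thus $O(n\varepsilon^2)=o(1)$.

A consistent rule therefore certifies the confounded model with probability tending to one, uniformly on $[1-\alpha',1]$. Its integrated error is at least $\alpha'-o(1)$, which exceeds $\alpha$ in the limit. ∎
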